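# Cross-Monotonic Cost Sharing for Set Cover Games: Up to $n^{o(1)}$, Vertex Cover Is the Only Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which classes of set systems admit, for every choice of costs, cross-monotonic cost sharing methods that are budget balanced within a factor of $n^{o(1)}$, where $n$ is the number of users. They are exactly the classes in which every embedded vertex cover game has average degree $n^{o(1)}$. They are also exactly the classes whose cost functions are all within $n^{o(1)}$ of submodular functions. If each user lies in a bounded number of sets, the same equivalences hold for constant factors. The methods can be constructed in expected polynomial time, and their factor is polylogarithmic for covering by disks or by balls in a planar network.

## 1. INTRODUCTION

Many services are delivered through resources that several customers can use at once. Think of a company that rents transmitters, each of which reaches a known set of users, and that must pay the rent out of what it charges. Only the users know what the service is worth to them, and they may coordinate their reports. The standard way to make such lies unprofitable is to charge according to a *cross-monotonic* cost sharing method, under which nobody's share rises when more users are served. Moulin and Shenker [14] turn any such method into a group strategyproof mechanism.

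Jain and Vazirani [9] proposed a general route to these methods. The dual of a covering linear program gives a core allocation for every set of users, and they asked whether such allocations can always be chosen cross-monotonically. If so, every approximation algorithm based on a covering relaxation would yield an approximately budget balanced, group strategyproof mechanism.

Constant factors were later obtained for particular games, including metric facility location [16] and Steiner forest [12]. The general question, however, was answered in the negative by Immorlica, Mahdian and Mirrokni [8], who showed that vertex cover and set cover games can force a polynomial factor. The general upper bounds are linear in the number of users [13] or in the size of the largest set [1]. Xiao, Fang and Du [20] characterize the graphs whose vertex cover game has an exactly budget balanced method.

These results leave open *which* covering problems the proposal works for. In this paper we answer this question, up to factors of $n^{o(1)}$, for 0/1 covering programs with one constraint per user. We fix the set system and let the costs vary. Let $\gamma$ be the best budget balance factor that cross-monotonic methods can guarantee for all costs. Deleting sets and users may leave the vertex cover game of a simple graph. Let $d\ge1$ bound the ratio of edges to vertices in all such graphs, and be as small as possible. We prove that

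$$\frac{\sqrt d}{23}\ \le\ \gamma\ \le\ \min\Big\{2^{O(\sqrt{\log n\,\log(d\log n)})},\ \ (d\log n)^{O(d)},\ \ O\big((6df+1)^{f-1}\big)\Big\},$$

where each user lies in at most $f$ sets. This has three consequences.

1. In any class of set systems, $\gamma=n^{o(1)}$ if and only if $d=n^{o(1)}$. When $f$ is bounded, $\gamma$ is bounded if and only if $d$ is.

2. Our upper bounds come from approximating the cost by a submodular function. It is well known that such an approximation gives a cross-monotonic method, and the gap to submodularity has been studied for particular problems [2]. We obtain a converse. If a class of set systems has $n^{o(1)}$-approximate cross-monotonic methods for all costs, then all its cost functions are within $n^{o(1)}$ of submodular ones. A single mechanism then has both budget balance and social cost within $n^{o(1)}$.

3. Covering by disks, or by balls in a network that excludes a fixed minor, has polylogarithmic factors for arbitrary radii and costs. To our knowledge no such bound was known.

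Each upper bound is tight in its range. The first is optimal up to the constant in the exponent for $d\ge\log n$, and so is the second for fixed $d\ge 2$. The third is optimal up to a constant factor for fixed $f$.

The lower bound, in Section 3, carries the probabilistic argument of [8] from complete graphs to arbitrary graphs. For the upper bounds, Section 4 assigns the users to sets in advance, so that the users of any one set go to few sets. This is the universal set cover problem of Jia et al. [11], whose ratio is about $\sqrt n$ in general. Ezra et al. [7] use such assignments to approximate subadditive functions. For unequal costs a single assignment cannot work, and Section 5 nests several of them.

The graphs that define $d$ are known in combinatorial geometry as Delaunay graphs (see [10]). Related sparsity conditions are known to give good approximation algorithms for set cover [6].

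Section 6 contains the characterization and its applications. It also extends the upper bounds, though not the characterization, to general nonnegative coefficients and to users with several constraints. Section 7 proves tightness. All our lower bounds concern cross-monotonic methods, and we make no claim about other group strategyproof mechanisms.

## 2. THE MODEL

Let $U$ be a set of $n\ge4$ users, and let $\mathcal F$ be a family of $m$ nonempty subsets covering $U$. Each $A\in\mathcal F$ has a cost $w_A>0$. The *frequency* of $\mathcal F$ is the largest number of sets containing one user. We write $\log$ for the logarithm to base 2. Running times refer to an explicitly listed family with rational costs.

For $Q\subseteq U$, let $\mathrm{OPT}(Q)$ be the least cost of a subfamily covering $Q$. Let $\mathrm{LP}(Q)\le \mathrm{OPT}(Q)$ be the least cost of a fractional cover. By duality, $\mathrm{LP}(Q)$ is the value of

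$$\text{maximize }\ \sum_{i\in Q}y_i\qquad\text{subject to}\quad \sum_{i\in A\cap Q}y_i\le w_A\ \ (A\in\mathcal F),\qquad y\ge0. \tag{1}$$

A *cost sharing method* gives a share $\xi(Q,i)\ge0$ to each $i\in Q$. We write $\xi(Q)=\sum_{i\in Q}\xi(Q,i)$. The method is *cross-monotonic* if $\xi(Q,i)\ge\xi(R,i)$ whenever $i\in Q\subseteq R$. It is *$\alpha$-approximate* if $\mathrm{OPT}(Q)\le\xi(Q)\le\alpha\,\mathrm{OPT}(Q)$ for all $Q$. Define $\gamma(\mathcal F)$ as the supremum, over all costs $w$, of the least $\alpha$ for which an $\alpha$-approximate cross-monotonic method exists.

Our lower bounds will assume only that

$$\mathrm{LP}(Q)\le\xi(Q)\le\alpha\,\mathrm{OPT}(Q)\qquad\text{for all }Q, \tag{2}$$

and our methods will satisfy $\mathrm{OPT}(Q)\le\xi(Q)\le\alpha\,\mathrm{LP}(Q)$. The results therefore hold equally for the fractional game considered in [9].

The mechanism $M(\xi)$ starts with $Q=U$ and repeatedly removes a user whose reported utility is below her current share. It serves the remaining users and charges them their shares. For utilities $u_i\ge0$, the *social cost* of an outcome is the cost of the sets bought plus the total utility of the users not served.

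Let $F$ be nondecreasing and submodular, with $F(\emptyset)=0$. Given an order on $U$, the *incremental method* charges each $i\in Q$ the increase in $F$ when she is added to the earlier members of $Q$. These shares are nonnegative and cross-monotonic, and they sum to $F(Q)$. In particular, each $S\subseteq Q$ pays at most $F(S)$. The *Shapley value* is the average of the incremental methods over all orders.

**THEOREM 1.** *(a) [14, 9] If $\xi$ is cross-monotonic, then $M(\xi)$ is group strategyproof: no coalition can, by misreporting, help one of its members without hurting another. The mechanism pays no user, charges no user more than her report, and serves every user whose report is high enough.*

*(b) [17] If $\xi$ is the Shapley value of a function $F$ as above, then the set $Q$ served under truthful reports satisfies*
$$F(Q)+\sum_{i\notin Q}u_i\ \le\ H_n\cdot\min_{S\subseteq U}\Big(F(S)+\sum_{i\notin S}u_i\Big),\qquad H_n=\sum_{k=1}^n \frac1k .$$

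For $\mathcal G\subseteq\mathcal F$, the *Delaunay graph* $\mathrm{Del}(\mathcal G)$ has vertex set $\mathcal G$. Two sets are adjacent if some user, called a *witness*, lies in both and in no other member of $\mathcal G$. Keeping the sets of $\mathcal G$ and one witness per edge leaves exactly the vertex cover game of this graph. The *density* of $\mathcal F$ is

$$d=d(\mathcal F)=\max\Big\{1,\ \max_{\emptyset\ne\mathcal G\subseteq\mathcal F}\frac{|E(\mathrm{Del}(\mathcal G))|}{|\mathcal G|}\Big\}.$$

Deleting users or sets increases neither the density nor the frequency. If sets become equal through such deletions, we keep the cheapest, and we discard empty sets.

The *trace* of user $i$ on $\mathcal G$ is $\{A\in\mathcal G: i\in A\}$. We need two standard consequences of Sauer's lemma [18], which says that a family of subsets of a $g$-element set has at most $(g+1)^v$ members if it shatters no set of more than $v$ elements.

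**LEMMA 2.** *The users have at most $(|\mathcal G|+1)^{2d+1}$ distinct traces on any $\mathcal G\subseteq\mathcal F$. Moreover, $m\le(n+1)^{6d^2}$.*

PROOF. If the traces shatter $v$ sets, the Delaunay graph of these sets is complete. Hence $(v-1)/2\le d$, which gives the first claim.

Let $r=\lfloor2d\rfloor+2$, so that $\binom r2\le6d^2$. Suppose $\mathcal F$ shatters $\binom r2$ users. Identify them with the edges of $K_r$, and for each vertex choose a set containing exactly the edges at that vertex. These sets have Delaunay graph $K_r$, whose density $(r-1)/2$ exceeds $d$. This contradiction gives the second claim. □

## 3. THE VERTEX COVER OBSTRUCTION

Following the idea of [8], we hide users who are expensive to cover among many users who are cheap to cover. Inside any one set, the method cannot tell the two kinds apart. Costs proportional to degrees make this work on every graph.

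**THEOREM 3.** *For every $\mathcal F$ there are costs under which each cross-monotonic method satisfying (2) has $\alpha\ge\sqrt d/23$.*

PROOF. Applying (2) to a single user gives $\alpha\ge1$, so assume $d>1$. Let $V\subseteq\mathcal F$ attain the density, and let $\mathrm{Del}(V)=(V,E)$. Every degree is at least $d$, since deleting a vertex of smaller degree would leave a denser Delaunay graph.

Identify each edge with one of its witnesses. Among these users, the set $v\in V$ contains exactly the star $\delta(v)$. Put $w_v=\deg(v)/d\ge1$, and give every other set the cost $|E|$. Let $W=\sum_{v\in V}w_v=2|E|/d$.

Let $p=1/(4d)$ and $q=1/\sqrt{8d}$. Put each edge in $I$ with probability $p$ and each vertex in $X$ with probability $q$, all independently. Consider the coalition
$$S=I\cup\bigcup_{v\in X}\delta(v).$$

We first bound its cost. Call an edge of $I$ *light* if each of its ends $v$ meets at most $w_v$ other edges of $I$. The expected number of these other edges is at most $w_v/4$. By Markov's inequality, an edge of $I$ is light with probability at least $1/2$. A vertex $v$ meets at most $w_v+1\le2w_v$ light edges, so giving the value $1/2$ to each light edge is feasible for (1). Hence
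$$\mathbf E[\mathrm{LP}(S)]\ge p|E|/4=W/32.$$

Next we bound its payment. If $v\in X$ then $\delta(v)\subseteq S$. By cross-monotonicity, the users of $\delta(v)$ then pay at most $\xi(\delta(v))\le\alpha w_v$ in $S$. So the edges that meet $X$ pay at most $\alpha qW$ in expectation.

For any $v\in V$, let $S_v\subseteq S$ consist of the edges $uv$ such that $uv\in I$ or $u\in X$. Different neighbors $u$ involve independent random choices. Therefore, conditioned on $S_v$, each of its edges belongs to $I$ with probability $p/(p+q-pq)\le p/q$. Since $I\cap\delta(v)\subseteq S_v$ and the set $v$ covers $S_v$,
$$\mathbf E\sum_{e\in I\cap\delta(v)}\xi(S,e)\ \le\ \mathbf E\sum_{e\in I\cap S_v}\xi(S_v,e)\ \le\ \frac pq\,\alpha w_v .$$
Summing over $v$ counts each edge of $I$ twice. Altogether,
$$\frac W{32}\le\mathbf E[\xi(S)]\le\alpha W\Big(q+\frac p{2q}\Big)=\frac{\alpha W}{\sqrt{2d}},$$
and so $\alpha\ge\sqrt{2d}/32\ge\sqrt d/23$. □

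## 4. ASSIGNING USERS IN ADVANCE

An *assignment* $\pi$ maps each user to a set containing her. Write $\pi(A)=\{\pi(i):i\in A\}$, and call $\max_{A\in\mathcal F}|\pi(A)|$ the *spread* of $\pi$. The assignment is *ordered* if, for some linear order on $\mathcal F$, each user is mapped to the first set containing her. The arguments of this section use only that there are at most $n$ users and that the density is at most $d$.

We begin with an average bound. Sets arrive at random times, and each takes the users who are still uncovered, much as in the random partitions of [4]. To analyze this process we compare pairs of sets that share an uncovered user with Delaunay edges of a random sample, in the manner of Clarkson and Shor [5].

**LEMMA 4.** *For every probability distribution $\mu$ on $\mathcal F$, some assignment $\pi$ satisfies $\sum_A\mu_A|\pi(A)|\le3+2d\ln n$.*

PROOF. There are finitely many assignments, so by continuity we may assume that all $\mu_A$ are positive. Let each set $A$ arrive at an independent exponential time of rate $\mu_A$. Let $\pi(i)$ be the first set containing $i$ to arrive, and let $\mathcal R_t$ be the family that has arrived by time $t$.

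For $A\ne B$, let $q_{AB}(t)$ be the probability that some user of $A\cap B$ lies in no set of $\mathcal R_t\setminus\{A,B\}$. This event is independent of the arrival times of $A$ and $B$. Conditioning on the arrival time of $B$,
$$\Pr[B\in\pi(A)]=\int_0^\infty\mu_Be^{-t\mu_B}\,e^{-t\mu_A}\,q_{AB}(t)\,dt .$$
Allowing 1 for the possibility that $A\in\pi(A)$, we get
$$\mathbf E\sum_A\mu_A|\pi(A)|\le1+\int_0^\infty h(t)\,dt,\qquad h(t)=\sum_{A\ne B}\mu_A\mu_B\,e^{-t(\mu_A+\mu_B)}\,q_{AB}(t),$$
where the sum is over ordered pairs. We bound $h$ in three ways.

First, $h(t)\le1$, so the interval $[0,1]$ contributes at most 1.

Second, $AB$ is an edge of $\mathrm{Del}(\mathcal R_t)$ with probability $(1-e^{-t\mu_A})(1-e^{-t\mu_B})q_{AB}(t)$. Since $xe^{-x}\le1-e^{-x}$,
$$t^2h(t)\le2\,\mathbf E|E(\mathrm{Del}(\mathcal R_t))|\le2d\,\mathbf E|\mathcal R_t|\le2dt .$$
So $[1,n]$ contributes at most $2d\ln n$.

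Third, let $s_i=\sum_{A\ni i}\mu_A$. A union bound over the users in $A\cap B$ gives $h(t)\le\sum_is_i^2e^{-ts_i}$. So $[n,\infty)$ contributes at most $\sum_is_ie^{-ns_i}\le1/e$.

Some outcome is no larger than the expectation, and the lemma follows. □

**THEOREM 5.** *In expected polynomial time one can find an assignment of spread $D=O((d\log n)^2)$, and an ordered assignment of spread at most $D(2D+1)$.*

PROOF. Consider the linear program
$$\begin{aligned}\text{minimize}\quad&\rho\\ \text{subject to}\quad&\textstyle\sum_{B\ni i}x_{iB}=1&&(i\in U),\\ &x_{iB}\le z_{AB}&&(A,B\in\mathcal F,\ i\in A\cap B),\\ &\textstyle\sum_Bz_{AB}\le\rho&&(A\in\mathcal F),\\ &x,z\ge0 .\end{aligned}$$
By Lemma 4 and the minimax theorem, there is a random assignment with $\mathbf E|\pi(A)|\le3+2d\ln n$ for every $A$. Taking $x_{iB}=\Pr[\pi(i)=B]$ and $z_{AB}=\Pr[B\in\pi(A)]$ shows that the optimum is at most $3+2d\ln n$. Compute an optimal solution $(x,z,\rho)$.

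Draw independent exponential thresholds $\theta_B$ of rate $\lambda=\ln(4n)$. Assign user $i$ to any $B\ni i$ with $\theta_B\le x_{iB}$. She has no such set with probability $e^{-\lambda}=1/(4n)$.

The users of $A$ are assigned to at most $N_A=|\{B:\theta_B\le z_{AB}\}|$ sets. This is a sum of independent indicators with mean at most $\lambda\rho$, so $\mathbf E[2^{N_A}]\le e^{\lambda\rho}$. Thus $N_A$ exceeds $(\lambda\rho+\ln(4m))/\ln2$ with probability at most $1/(4m)$.

With probability at least $1/2$, none of these failures occurs. We repeat until this happens. The resulting assignment $\pi$ has spread $D=O(d\log^2n+\log m)$, which is $O((d\log n)^2)$ by Lemma 2.

For the second claim, join each $A$ to the other members of $\pi(A)$. Any $g$ vertices of this graph span at most $Dg$ edges. By repeatedly removing a vertex of least degree and placing it last among those remaining, we order $\mathcal F$ so that each set has at most $2D$ earlier neighbors.

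Let $\pi'(i)$ be the first set containing $i$ in this order. Since $i\in\pi'(i)$, the set $\pi'(i)$ is either $\pi(i)$ or an earlier neighbor of $\pi(i)$. Hence $|\pi'(A)|\le(2D+1)|\pi(A)|$ for every $A$. □

When all costs are 1, we can simply split the cost of each set equally among the served users assigned to it. For general costs no fixed assignment is good. Take all singletons at cost 1 and the set $U$ at cost $\sqrt n$, a system of density 1. If some user is assigned to $U$, serving her alone is too expensive by a factor of $\sqrt n$. If nobody is, the same is true of serving everyone.

## 5. A METHOD FOR ARBITRARY COSTS

We replace the assignment by a nested price list. A *tariff* is a family of nonempty sets of users, called *blocks*, with the following properties:

1. The blocks cover $U$, and any two are disjoint or nested.
2. Each block $P$ is contained in a designated set $A\in\mathcal F$ and has a price $p(P)\ge w_A$.

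If a construction lists a block more than once, we keep its lowest price. Let $F(Q)$ be the least total price of blocks covering $Q$. The *stretch* of the tariff is $\max_{A\in\mathcal F}F(A)/w_A$.

**LEMMA 6.** *The function $F$ is nondecreasing, submodular and computable in polynomial time. If the stretch is at most $\alpha$, then $\mathrm{OPT}(Q)\le F(Q)\le\alpha\,\mathrm{LP}(Q)$ for all $Q$.*

PROOF. Adding each singleton $\{i\}$ at price $F(\{i\})$ does not change $F$. Every larger block $P$ is then partitioned by its maximal proper sub-blocks $P_1,\dots,P_r$. Let $F_P(Q)$ be the least price of covering $Q\cap P$ by blocks contained in $P$. For a singleton this function is additive, and otherwise
$$F_P(Q)=\min\Big\{p(P),\ \sum_{s=1}^rF_{P_s}(Q)\Big\}. \tag{3}$$
Nondecreasing submodular functions are closed under sums and under taking the minimum with a constant. Since $F$ is the sum of $F_P$ over the maximal blocks, the first claim follows.

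Buying the designated sets shows that $\mathrm{OPT}(Q)\le F(Q)$. Now let $y$ be the incremental shares of $F$ on $Q$. The users of $A\cap Q$ pay at most $F(A\cap Q)\le F(A)\le\alpha w_A$. So $y/\alpha$ is feasible for (1), and its value is $F(Q)/\alpha$. □

It remains to find tariffs of small stretch. We first limit the range of the costs.

**LEMMA 7.** *Suppose that every system obtained from $\mathcal F$ by deleting users and sets has a tariff of stretch at most $\alpha$ whenever its costs lie in $\{1,\dots,n^2\}$. Then $\mathcal F$ has, for any costs, a tariff of stretch at most $4\alpha+2$, assembled from at most $n$ such tariffs.*

PROOF. Let $c_i$ be the least cost of a set containing $i$. For each integer $h$, let *band* $h$ consist of the users with $n^h\le c_i<n^{h+1}$. For each nonempty band, keep the sets with $n^h\le w_A<n^{h+2}$, and give them the costs $\lceil w_A/n^h\rceil$. Take a tariff of stretch at most $\alpha$ for this system. Add each singleton $\{i\}$ at price $\lceil c_i/n^h\rceil$, and multiply all prices by $n^h$. The bands are disjoint, so the union of these tariffs is a tariff.

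Suppose $n^g\le w_A<n^{g+1}$. Then $A$ has no users in bands above $g$. Its users in each of the bands $g$ and $g-1$ can be covered at price at most $2\alpha w_A$. Each remaining user has a singleton of price at most $2n^{g-1}$, and these add up to at most $2w_A$. □

Assume now that the costs lie in $\{1,\dots,n^2\}$. We use one assignment for each scale of cost, and refine it by the assignments of all higher scales.

**Algorithm 8 (Nested assignments).** The parameter $K$ is an integer with $2\le K\le n$.

1. **(Scales)** Let $L=\lceil\log_Kn^2\rceil$. For $1\le j\le L$, let $\mathcal F_j=\{A:w_A\le K^j\}$, and let $U_j$ be the set of users it covers.
2. **(Assignments)** For each $j$, choose an assignment $\pi_j$ of $U_j$ to $\mathcal F_j$.
3. **(Blocks)** For each $j$, partition $U_j$ according to the *$j$-signature* $(\pi_j(i),\pi_{j+1}(i),\dots,\pi_L(i))$. Each part is a block of price $K^j$.

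For $j<L$, a block of scale $j$ lies inside a block of scale $j+1$. A block of scale $j$ also lies inside a set of $\mathcal F_j$, namely the first entry of its signature. So the output is a tariff.

Given $A$, let $j$ be the least index with $A\in\mathcal F_j$, and let $\sigma(A)$ be the number of distinct $j$-signatures among the users of $A$. Since $K^j\le Kw_A$,
$$\text{stretch}\ \le\ K\cdot\max_A\sigma(A). \tag{4}$$

**THEOREM 9.** *For every $\mathcal F$ of density $d$ and all costs, one can find in expected polynomial time a tariff whose stretch is at most each of the following:*

*(a) $2^{O(\sqrt{\log n\,\log(d\log n)})}$;*

*(b) $(d\log n)^{O(d)}$;*

*(c) $O((6df+1)^{f-1})$, if the frequency is at most $f$, where $f\ge2$.*

PROOF. By Lemma 7 it suffices to bound (4). We run Algorithm 8 in three ways.

(a) Take each $\pi_j$ from the first part of Theorem 5. The spreads have a common bound $D=O((d\log n)^2)$, and we may assume $2\le D\le n$. Then $\sigma(A)\le D^L$.

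Put $s=\sqrt{\ln n\ln D}$ and $K=\lceil e^s\rceil$. We have $2\le K\le n$ and
$$L\ln D\le\ln D+\frac{2\ln n\ln D}{s}\le3s .$$
The stretch is therefore at most $2e^{4s}$.

(b) Let $K=2$, so that $L=O(\log n)$, and take the ordered assignments of Theorem 5. Fix $A$ and its index $j$, and let
$$\mathcal G=\bigcup_{k\ge j}\pi_k(A),\qquad\text{so that}\qquad|\mathcal G|\le LD(2D+1).$$
For $i\in A$ and $k\ge j$, the set $\pi_k(i)$ is the first member of $\mathcal F_k$ containing $i$, in the order used at scale $k$. It belongs to $\mathcal G$, so it is also the first such member of $\mathcal G\cap\mathcal F_k$. Hence the trace of $i$ on $\mathcal G$ determines her whole signature. By Lemma 2,
$$\sigma(A)\le(|\mathcal G|+1)^{2d+1}=(d\log n)^{O(d)} .$$

(c) We use a standard sampling argument (see [5] and [3, Lemma 3]). Suppose that some $g$ sets form $t$ intersecting pairs, and keep each of these sets independently with probability $1/f$. Fix a common user for each intersecting pair. She witnesses a Delaunay edge between that pair in the sample with probability at least $f^{-2}(1-1/f)^{f-2}\ge1/(3f^2)$. Hence $t/(3f^2)\le dg/f$, that is, $t\le3dfg$.

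We can therefore order $\mathcal F$ so that each set meets at most $6df$ earlier sets. Let $K=2$, and let every $\pi_k$ be the ordered assignment given by this one order. For $i\in A$ and $k\ge j$, the set $\pi_k(i)$ is $A$ or precedes $A$. So the signature of $i$ is determined by which earlier sets contain her. There are at most $f-1$ of these, chosen among at most $6df$ sets. Hence $\sigma(A)\le(6df+1)^{f-1}$.

The algorithm need not know $d$. It tries all three variants and all values of $K$, computes each stretch by (3), and keeps the best tariff. □

**COROLLARY 10.** *Let $\alpha$ be the stretch obtained in Theorem 9, and let $\xi$ be the Shapley value of $F$. Then $\xi$ is cross-monotonic and $\mathrm{OPT}(Q)\le\xi(Q)\le\alpha\,\mathrm{LP}(Q)$. The mechanism $M(\xi)$ is group strategyproof, recovers the cost of the sets it buys, and has social cost at most $\alpha H_n$ times the optimum. Once the tariff has been chosen, without looking at the reports, the mechanism is deterministic and runs in polynomial time.*

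PROOF. To serve $Q$, buy the designated sets of a cheapest cover of $Q$ by blocks. Their cost is at most $F(Q)=\xi(Q)$. Everything except the running time now follows from Lemma 6 and Theorem 1.

The function $F$ is a sum over bands, so the Shapley value can be computed in each band separately. In units of $n^h$, the prices in band $h$ are integers no larger than $n^3$.

The share $\xi(Q,i)$ is the average, over $0\le k<|Q|$, of the mean of $F(T\cup\{i\})-F(T)$ over the $k$-element sets $T\subseteq Q\setminus\{i\}$. For each block $P$, count the subsets $T$ of $P\cap Q\setminus\{i\}$ by their size and by the value of $F_P(T)$. These tables have polynomial size. By (3), the table of a block is obtained from those of its maximal sub-blocks by convolution and truncation. A final convolution over the maximal blocks gives the means of $F(T)$. The means of $F(T\cup\{i\})$ are found in the same way. □

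## 6. CHARACTERIZING COVERING GAMES

For a class of set systems, we say that a quantity is $n^{o(1)}$ if, for every $\varepsilon>0$, it is $O(n^\varepsilon)$ throughout the class.

**THEOREM 11.** *For any class of set systems, the following are equivalent.*

1. *For all costs there is an $n^{o(1)}$-approximate cross-monotonic method.*
2. *The density is $n^{o(1)}$.*
3. *For all costs there is a nondecreasing submodular $F$ with $\mathrm{OPT}\le F\le n^{o(1)}\,\mathrm{OPT}$.*

*When they hold, the mechanism of Corollary 10 has budget balance and social cost factors $n^{o(1)}$. For a class of bounded frequency, the three statements remain equivalent with $O(1)$ in place of $n^{o(1)}$.*

PROOF. Theorem 3 gives $d\le529\gamma^2$, so the first statement implies the second. If $\log d=o(\log n)$, then the exponent in Theorem 9(a) is $o(\log n)$. By Lemma 6, the second statement therefore implies the third. The Shapley value of $F$ shows that the third implies the first. The claim about the mechanism is Corollary 10. For bounded frequency, use Theorem 9(c) in place of 9(a). □

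The density is often easy to estimate. Suppose that the users are vertices of a connected graph $H$ with positive edge lengths. Let each set $A$ be a *ball*, consisting of the users within distance $r_A$ of a vertex $c_A$. The next lemma is a variant of one by Bousquet et al. [3].

**LEMMA 12.** *Every Delaunay graph of balls in $H$ is obtained from a minor of $H$ by adding vertices of degree at most 1. If edges have unit length and all radii are at most $r$, the minor has branch sets of radius at most $r$.*

PROOF. Fix $\mathcal G$, and put $\phi_A(x)=\mathrm{dist}(x,c_A)-r_A$. If $\min_{A\in\mathcal G}\phi_A(x)\le0$, place vertex $x$ in the *cell* of a minimizing $A$, breaking ties by a fixed order.

Along a shortest path toward $c_A$, no difference $\phi_B-\phi_A$ decreases. Thus a cell contains, with each of its vertices, a shortest path from that vertex to its center. The nonempty cells will be the branch sets.

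Let $i$ witness the edge $AB$, and say that $i$ lies in the cell of $A$. At $i$ we have $\phi_B\le0<\phi_{B'}$ for every $B'\in\mathcal G\setminus\{A,B\}$. Along a shortest path from $i$ to $c_B$, the inequalities $\phi_B\le 0$ and $\phi_B<\phi_{B'}$ persist. So this path stays within the cells of $A$ and $B$.

If the cell of $B$ is nonempty, it contains $c_B$, and the two cells are adjacent. If it is empty, then $c_B$ lies in the cell of $A$. This determines $A$, so $B$ has degree at most 1. □

**COROLLARY 13.** *Consider covering by balls in graphs that exclude a fixed minor, or by disks in the Euclidean plane, with arbitrary radii and costs. The mechanism of Corollary 10 has budget balance and social cost factors $(\log n)^{O(1)}$.*

PROOF. Graphs with no $K_t$ minor have $O(t\sqrt{\log t})$ edges per vertex [19], so the density is bounded by Lemma 12. For disks, draw the segments between all users and centers, and make each crossing a vertex. The disks become balls in a planar graph, so $d\le3$. Now apply Theorem 9(b). □

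In the *distance-$r$ domination game* of an unweighted graph, the users are all the vertices and the sets are all the balls of radius $r$. A class of graphs closed under subgraphs is *nowhere dense* if, for every $s\ge1$, it omits the graph obtained from some clique by subdividing each edge $s$ times.

**COROLLARY 14.** *A class of graphs closed under subgraphs is nowhere dense if and only if, for every fixed $r$, its distance-$r$ domination games have $\gamma=n^{o(1)}$.*

PROOF. In a nowhere dense class, for all $r$ and $\varepsilon>0$, a minor with $g$ branch sets of radius at most $r$ has $O(g^{1+\varepsilon})$ edges [15]. Apply Lemma 12 in each component, and then Theorem 11.

Otherwise, for some $s\ge1$ the class contains the $s$-fold subdivision of every $K_t$. For $r=\lceil(s+1)/2\rceil$, the balls around the $t$ original vertices have Delaunay graph $K_t$, with middle vertices of the subdivided edges as witnesses. Theorem 3 gives $\gamma=\Omega(\sqrt t)=\Omega(n^{1/4})$. □

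The upper bounds extend beyond 0/1 matrices. Let $(a_{ij})$ be nonnegative with no zero row, let all $w_j$ be positive, and put
$$C(Q)=\min\Big\{\sum_jw_jx_j\ :\ \sum_ja_{ij}x_j\ge1\ \ (i\in Q),\ \ x\ge0\Big\}.$$
For each column $j$ and each positive entry $t$ of that column, give the *level set* $\{i:a_{ij}\ge t\}$ the cost $w_j/t$. For example, if $a_{ij}$ is a signal strength that decreases with distance from transmitter $j$ in the plane, then the level sets are disks.

**PROPOSITION 15.** *A tariff of stretch $\alpha$ for the level sets satisfies $C(Q)\le F(Q)\le2\alpha(1+\ln 2n)\,C(Q)$ for all $Q$.*

PROOF. A cover by level sets gives a feasible $x$ of the same cost: add $1/t$ to $x_j$ for each chosen pair $(j,t)$. So $C\le F$.

Let $\Phi=F(Q)>0$, and let $y$ be the incremental shares of $F$ on $Q$. Replace the shares below $\Phi/(2n)$ by zero. The rest sum to at least $\Phi/2$.

Fix $j$, and let $Y(t)$ be the total share of the users with $a_{ij}\ge t$. Then $Y(t)\le\min\{\Phi,\alpha w_j/t\}$ for all $t>0$. Consequently $Y(t)=0$ once $\alpha w_j/t<\Phi/(2n)$. Hence
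$$\sum_{i\in Q}a_{ij}y_i=\int_0^\infty Y(t)\,dt\le\alpha w_j(1+\ln2n).$$
Thus $y/(\alpha(1+\ln2n))$ is feasible for the dual of the program defining $C(Q)$, which proves the upper bound. □

If each user owns several of the $n$ constraints, evaluate $F$ on the union of the constraints owned by a coalition. This function is again nondecreasing and submodular. Its incremental methods are therefore cross-monotonic, with the same factor.

## 7. TIGHTNESS OF THE BOUNDS

In Algorithm 8 the losses at different scales can multiply. We show that this can happen to every cross-monotonic method, even in a system of low density.

Let $r,L\ge1$, and let $\mathcal B\subseteq\{0,1,\dots,r\}^L$ be a family of $M\ge2$ *types*. Assume that it is *separated*: for all distinct $b,b^*\in\mathcal B$ there is a $j$ with $b_j\notin\{0,b^*_j\}$.

Put $g=\lceil\log(rLM)\rceil$ and $k=8g$. A Hamming ball of radius $g$ in $\{0,1\}^k$ has at most $(8e)^g\le2^{5g}$ words. We can therefore choose greedily $r+1$ words $c_0,\dots,c_r$ at pairwise distance at least $g$. Let
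$$T_a=\{(\ell,c_a(\ell)):1\le\ell\le k\}\ \subseteq\ \Omega=\{1,\dots,k\}\times\{0,1\}.$$
Then $|T_a|=k$, and $|T_a\cap T_{a'}|\le k-g$ for $a\ne a'$.

Let $Z=\{0,1\}^\Omega$. The users are the pairs $(x,b)\in Z^L\times\mathcal B$, so there are at most $2^{17gL}$ of them. The sets are arranged in $L+1$ levels.

- A set of level $j\le L$ is specified by a *kind* $a\in\{1,\dots,r\}$, by values of $x_1,\dots,x_{j-1}$, and by the restriction of $x_j$ to $T_a$. It contains the users that have these values and have $b_j=a$. Its cost is $2^{k(L-j)}$. Empty sets are omitted.
- The sets of level $L+1$ are $R_x=\{x\}\times\mathcal B$, for $x\in Z^L$. Each costs 1.

Sets of the same level are disjoint. A set of level $j$ fixes $x_1,\dots,x_{j-1}$, so at each earlier level it meets at most one set of each kind. Hence the frequency is at most $L+1$ and the density is at most $rL$.

**LEMMA 16.** *In this game, every cross-monotonic method satisfying (2) has $\alpha\ge M/2$.*

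PROOF. Choose $b^*\in\mathcal B$ and $x^*\in Z^L$ uniformly and independently. Let $Y$ consist of the $x$ such that, for each $j$, $x_j$ agrees with $x^*_j$ outside $T_{b^*_j}$. Its size is $N=2^{kL}$. Consider the coalition $S=Y\times\mathcal B$, and call its users of type $b^*$ *special*.

A set of level $j\le L$ contains special users only if its kind is $b_j^*$. In that case it determines $x_1,\dots,x_j$ within $Y$, so it contains at most $2^{k(L-j)}$ of them. Each $R_x$ contains at most one. Giving every special user the value 1 is thus feasible for (1), and $\mathrm{LP}(S)\ge N$.

By separation, every other user of $S$ lies in a set of some level $j\le L$ and some kind $a\ne b^*_j$. For fixed such $j$ and $a$, at most $2^{k(j-1)}2^{k-g}$ sets meet $S$, and their total cost is at most $N2^{-g}$. So the users who are not special can be covered at cost at most $rLN2^{-g}\le N/M$. By cross-monotonicity, they pay at most $\alpha N/M$ in $S$.

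A special user $(x,b^*)$ pays at most $\xi(R_x,(x,b^*))$, because $R_x\subseteq S$. Whatever $b^*$ is, a given $x$ lies in $Y$ with probability $N/|Z|^L$. The expected payment of the special users is therefore at most
$$\sum_{x\in Z^L}\frac N{|Z|^L}\cdot\frac{\xi(R_x)}M\le\frac{\alpha N}M .$$
Hence $N\le\mathbf E[\xi(S)]\le2\alpha N/M$. □

**THEOREM 17.** *(a) For large $n$ and $\log n\le d\le n$, there is a system with at most $n$ users, density at most $d$, and $\gamma\ge2^{\Omega(\sqrt{\log n\log d})}$.*

*(b) For each fixed integer $v\ge1$ and large $n$, there is a system with at most $n$ users, density at most $2v$, and $\gamma=\Omega((\log n/\log\log n)^v)$.*

*(c) For all integers $f,r\ge2$, there is a system with frequency at most $f$, density at most $r(f-1)$, and $\gamma\ge r^{f-1}/2$.*

PROOF. The family $\mathcal B=\{1,\dots,r\}^L$ is separated and has $M=r^L$. Taking $L=f-1$ proves (c).

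For this family, with $r\ge2$, the logarithm of the number of users is at most $cL^2\log r$ for an absolute constant $c\ge1$. Choose
$$r=\big\lfloor\min\{\sqrt d,\ n^{1/c}\}\big\rfloor,\qquad L=\Big\lfloor\sqrt{\log n/(c\log r)}\Big\rfloor .$$
Then $1\le L\le\sqrt{\log n}\le\sqrt d$, so the density is at most $d$. There are at most $n$ users, and $L\log r=\Omega(\sqrt{\log n\log d})$. This proves (a).

For (b), take $r=1$ and $L=v(2s-1)$ with $s\ge2$. Divide the levels $1,\dots,L$ into $v$ groups of $2s-1$ consecutive levels. A type chooses a window of $s$ consecutive levels in each group, and equals 1 exactly on its windows. Distinct types have distinct supports of equal size, so the family is separated. Here $M=s^v$, and the logarithm of the number of users is $O(v^2s\log s)$. We may thus take $s=\Theta(\log n/\log\log n)$.

It remains to bound the density. Fix $\mathcal G$ and a set $A\in\mathcal G$ of level $j$. At each level $j'<j$ there is only one set $A_{j'}$ that $A$ can meet, and a user $(x,b)\in A$ lies in it exactly when $b_{j'}=1$. Let $J=\{j'<j:A_{j'}\in\mathcal G\}$.

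If $AA_{j'}$ is an edge of $\mathrm{Del}(\mathcal G)$, then one window of its witness meets $J$ in $j'$ alone. Every window contains the middle level of its group. So $j'$ is the member of $J$ nearest to that middle level on one of its two sides. Each set therefore has at most $2v$ neighbors of earlier level, and the density is at most $2v$. □

In particular, bounded density does not give a constant factor, and polylogarithmic density does not give a polylogarithmic one. So the first two statements of Theorem 11 are not equivalent in general at either of these finer scales. The first and third may still be equivalent at the polylogarithmic scale. We leave open whether every cost function on $\mathcal F$ is within $(\gamma(\mathcal F)\log n)^{O(1)}$ of a submodular function.
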